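# How Many Sub-optimal Experts Does Inverse Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Inverse Reinforcement Learning (IRL) with sub-optimal experts, each additional expert comes with a bound on its performance gap, and these bounds shrink the feasible reward set. We ask how far the set can shrink and how many experts this takes. For every true reward there is a smallest attainable set, which we call the *floor*. We prove that, whenever the optimal policy is unique, one well-chosen sub-optimal expert brings the volume of the feasible set within a factor $e$ per dimension of the floor, and that this constant is optimal. Progress then stalls. With $S$ states, $A$ actions and horizon $H$, improving on $e$ by a fixed margin can require order $A\min\{S,H\}$ experts. In the worst case, $\Theta(A\min\{S,H/\epsilon\})$ experts are necessary and sufficient to come within $\epsilon$ of the floor, in volume per dimension or in Hausdorff distance. This number stops growing with $S$. For deterministic experts and large $S$, the corresponding number in Hausdorff distance is $\Theta(AH\log H/\epsilon^2)$.

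## 1 INTRODUCTION

Inverse Reinforcement Learning (IRL, Ng and Russell, 2000) seeks the reward behind the behavior of an expert. Many rewards explain the same behavior, so a recent line of work studies all of them at once, under the name of the *feasible reward set* (Metelli et al., 2021, 2023).

Poiani et al. (2024) added to this model a group of sub-optimal experts, each known to lose at most a given amount from every starting state. They showed that such experts can shrink the feasible set. They also showed that each one can require its own batch of demonstrations. Experts are thus a costly resource, and it is natural to ask how many are worth having:

- **(Q1)** How small can sub-optimal experts make the feasible reward set?
- **(Q2)** How close to this limit can $n$ experts get?

The advantage function has $S(A-1)$ free coordinates, and each expert comes with a single number. One might therefore expect that about $S(A-1)$ experts are needed. Far fewer suffice.

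**Contributions and Outline.** After recalling the model (Section 2), we identify the smallest attainable feasible set (Section 3). We then answer (Q2) in four steps.

- One expert comes within a factor $e$ per dimension in volume (Section 4.1).
- A group of $n$ experts comes within a factor $1+2D/n$ in every coordinate, where $D\le (A-1)\min\{S,H\}$ (Section 4.2).
- The constant $e$ and the rate $D/n$ are both optimal, and $o(D)$ experts may do essentially no better in volume than one (Section 4.3).
- Deterministic experts also achieve a count independent of $S$, at an additional cost of order exactly $\log H/\epsilon$ (Section 4.4).

Sections 5 and 6 discuss related work and limitations. All proofs are in the appendices.

## 2 PRELIMINARIES

**Markov Decision Processes.** We consider a Markov Decision Process (MDP) with $S$ states, $A\ge2$ actions, discount $\gamma\in(0,1)$ and horizon $H=(1-\gamma)^{-1}$. Rewards lie in $[0,1]^{S\times A}$, and policies are stationary. We write $d^\pi_s(s')$ for the expected discounted number of visits to $s'$ when $\pi$ starts from $s$, and $T_{s'}\ge 0$ for the hitting time of $s'$. Vector inequalities hold coordinatewise, and $\mathrm{Vol}$ is Lebesgue measure.

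**Gaps.** The optimal expert $\pi^\star$ is deterministic and plays $a^\star(s)$. A *deviation* is a pair $j=(s,a)$ with $a\ne a^\star(s)$. There are $N=S(A-1)$ deviations. The *gap vector* of a reward $r$ is
$$\zeta_r(s,a)=V_r^{\pi^\star}(s)-Q_r^{\pi^\star}(s,a),\qquad \zeta_r\in\mathbb R^N .$$
The classical feasible set is $\mathcal R_0=\{r\in[0,1]^{S\times A}:\zeta_r\ge0\}$, and we put $Z_0=\{\zeta_r:r\in\mathcal R_0\}$.

The map $r\mapsto\zeta_r$ is linear and vanishes on constants. Raising $r(j)$ at a deviation lowers $\zeta_r(j)$ by the same amount and changes no other gap. Hence $Z_0$ is a polytope containing $[0,1]^N$.

**IRL with Sub-optimal Experts.** For a policy $\pi$ and a vector $\zeta\ge0$, let
$$g^{\pi,\zeta}(s)=\sum_{s'}d^\pi_s(s')\sum_{a\ne a^\star(s')}\pi(a|s')\,\zeta(s',a),\qquad L(\pi,\zeta)=\max_s g^{\pi,\zeta}(s).$$
For $r\in\mathcal R_0$, the performance difference identity gives $V_r^{\pi^\star}-V_r^\pi=g^{\pi,\zeta_r}$.

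A *panel* $\mathcal P=(\pi_i,\xi_i)_{i=1}^n$ is a list of policies with tolerances $\xi_i>0$, observed in addition to $\pi^\star$. Its feasible set consists of the rewards in $\mathcal R_0$ for which $\|V_r^{\pi^\star}-V_r^{\pi_i}\|_\infty\le\xi_i$ for all $i$. As in Theorem 3 of Poiani et al. (2024), this set and its image are
$$\mathcal R(\mathcal P)=\{r\in\mathcal R_0:L(\pi_i,\zeta_r)\le\xi_i\ \ \forall i\},\qquad Z(\mathcal P)=\{\zeta\in Z_0:L(\pi_i,\zeta)\le\xi_i\ \ \forall i\}.$$

**Truthful Panels.** An *instance* is an MDP together with a true reward $r^\star\in\mathcal R_0$. We assume that $\pi^\star$ is its only optimal policy, so that all coordinates of $\zeta^\star=\zeta_{r^\star}$ are positive. A panel is *truthful* if $r^\star\in\mathcal R(\mathcal P)$.

We study the best truthful panel of a given size. As in machine teaching, the experts may depend on $r^\star$, while the observer uses only their policies and tolerances. Our lower bounds therefore apply to every way of recruiting experts.

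## 3 THE FLOOR OF THE FEASIBLE REWARD SET

Define the *floor* by
$$\mathcal R^\star=\{r\in\mathcal R_0:\zeta_r\le\zeta^\star\},\qquad Z^\star=Z_0\cap[0,\zeta^\star].$$
We compare a truthful panel with the floor in three ways:
$$v(\mathcal P)=\left(\frac{\mathrm{Vol}\,Z(\mathcal P)}{\mathrm{Vol}\,Z^\star}\right)^{1/N},\qquad 
\kappa(\mathcal P)=\max_{\zeta\in Z(\mathcal P)}\max_j\frac{\zeta_j}{\zeta^\star_j},\qquad 
\Delta(\mathcal P)=\max_{r\in\mathcal R(\mathcal P)}\min_{r'\in\mathcal R^\star}\|r-r'\|_\infty .$$
The volume of $Z(\mathcal P)$ is the measure of ambiguity used by Poiani et al. (2024, Appendix B.2). The following elementary fact (proof in Appendix A) answers (Q1). It also shows that $\Delta$ is the Hausdorff distance to the floor.

**Proposition 1.** *Every truthful panel satisfies $\mathcal R^\star\subseteq\mathcal R(\mathcal P)$, and equality holds for a panel of $N$ deterministic experts. Moreover, $1\le v(\mathcal P)\le\kappa(\mathcal P)$ and $\Delta(\mathcal P)\le(\kappa(\mathcal P)-1)/2$.*

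Sub-optimal experts can thus rule out every reward that exaggerates the cost of some mistake, and no other reward in $\mathcal R_0$. With no sub-optimal expert, $v$ is at least $1/\max_j\zeta_j^\star$, which can be arbitrarily large.

## 4 APPROACHING THE FLOOR

### 4.1 A Single Expert

We start with a case that can be computed by hand.

**Example.** Let $S=1$ and $\xi\le\min_a\zeta^\star_a$. Consider the expert that plays each deviation $a$ with probability $\xi/(HN\zeta^\star_a)$. This expert is truthful, and its constraint is $\sum_a\zeta_a/\zeta_a^\star\le N$. Any single gap may be overestimated by a factor $N$, and the coordinatewise volume bound of Poiani et al. (2024, Proposition 1) gives only $v\le N$ for small gaps. However, the constraint defines a simplex, so $v\le N/(N!)^{1/N}<e$.

In a general MDP, mistakes change the states that the expert visits, and the restriction $r\in[0,1]^{S\times A}$ couples the gaps. The constant nevertheless stays the same (proof in Appendix B.1).

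**Theorem 2.** *For every instance and every $0<\xi\le\min_j\zeta_j^\star$, there is a truthful panel consisting of one expert with tolerance $\xi$ such that*
$$v(\mathcal P)\le e .$$
*There is also such a panel with $\mathrm{Vol}\,\mathcal R(\mathcal P)\le2^Se^N\,\mathrm{Vol}\,\mathcal R^\star\le e^{SA}\,\mathrm{Vol}\,\mathcal R^\star$.*

The proof has two parts. A fixed-point argument finds an expert whose feasible set has its centroid in the floor. An inequality for log-concave distributions (Lemma 8) then turns this into a volume bound.

### 4.2 Several Experts

To control every gap separately, we need more experts. Their number depends on the *discounted range* of the optimal expert,
$$\rho=\max_s\sum_{s'}\mathbb E^{\pi^\star}_s\big[\gamma^{T_{s'}}\big]=\max_s\sum_{s'}\frac{d_s^{\pi^\star}(s')}{d_{s'}^{\pi^\star}(s')},\qquad D=(A-1)\rho .$$
This counts the distinct states visited within one horizon. Distinct states are first reached at distinct times, so $1\le\rho\le\min\{S,H\}$. We obtain the following guarantee (proof in Appendix B.2).

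**Theorem 3.** *For every instance, every $n\ge1$ and all sufficiently small $\xi>0$, there is a truthful panel of $n$ experts, all with tolerance $\xi$, such that*
$$\kappa(\mathcal P)\le1+\frac{2D}{n}.$$

The bound stays finite as $S\to\infty$ because a tolerance must hold from *every* starting state. If an expert's mistakes rarely occur within one horizon of each other, the same tolerance bounds each of them almost separately. The proof partitions the deviations into groups of this kind.

### 4.3 Lower Bounds

The *reset instance with gap $\theta\in(0,1/2]$* has $p(s'|s,a)=1/S$. Its true reward is $1$ on optimal actions and $1-\theta$ on deviations. In this instance,
$$\rho=\frac{SH}{S+H-1}\ge\frac12\min\{S,H\}.$$
The next result (proof in Appendix B.3) shows that Theorems 2 and 3 are tight.

**Theorem 4.** *Let $\mathcal P$ be a truthful panel of $n\ge1$ experts.*

*(i) In every instance with $\max_j\zeta_j^\star\le1/A$,*
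$$\log v(\mathcal P)\ge1-4\big(n/(A-1)\big)^{1/3}.$$

*(ii) In the reset instance with $\theta\le1/(2N)$,*
$$\log v(\mathcal P)\ge1-4(n/D)^{1/3}.$$

*(iii) In the reset instance, if $n\le N/28$,*
$$v(\mathcal P)^2\ge1+\min\{1/4,\ \gamma D/(28n)\}.$$

*(iv) In the reset instance,*
$$\kappa(\mathcal P)\ge\min\big\{1/\theta,\ 1+\gamma D(1/n-1/N)\big\}.$$

By (i), when there are many actions and the gaps are small, the best single expert achieves $v=e-o(1)$ *whatever the dynamics*. Part (ii) exhibits a plateau: after the first expert, the next $o(D)$ improve $v$ by only $o(1)$. Parts (iii) and (iv) match the rate of Theorem 3. When $\theta$ is small, $\gamma\to1$ and $n/N\to0$, the two bounds on $\kappa-1$ differ by a factor $2+o(1)$.

Combining these results gives the number of experts needed for a given accuracy.

**Corollary 5.** *Let $\gamma\ge1/2$ and $0<\epsilon\le1/10$. Consider any one of the goals $v\le1+\epsilon$, $\kappa\le1+\epsilon$ and $\Delta\le\epsilon$. In the worst case over instances, the smallest truthful panel that meets the goal has size*
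$$\Theta\big(A\min\{S,\ H/\epsilon\}\big),$$
*with universal constants.*

### 4.4 Deterministic Experts

The experts of Theorem 3 tune the probability of each mistake to its cost. One may suspect that the independence of $S$ relies on this tuning. It does not, although tuning does help (proof in Appendix B.4).

**Theorem 6.** *For every instance and every $\epsilon\in(0,1)$, there is a truthful panel of $O(AH\log(1+H)/\epsilon^2)$ deterministic experts with $\Delta(\mathcal P)\le\epsilon$.*

*Conversely, for all $A\ge2$, $H\ge16$ and $\epsilon\le1/128$, there is an instance in which every truthful panel of deterministic experts with $\Delta(\mathcal P)\le\epsilon$ has size $\Omega(AH\log H/\epsilon^2)$.*

## 5 RELATED WORKS

**Feasible Reward Sets.** Metelli et al. (2021, 2023) study the estimation of the feasible set of one optimal expert. The model used here is due to Poiani et al. (2024). They bound the volume of $Z(\mathcal P)$ for a given panel by that of a box. They also observe that deterministic experts covering all deviations identify the gaps if each expert's loss is known exactly and is the same in every state, which is a much stronger assumption than a tolerance. They do not optimize over panels.

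Kim et al. (2026) remove the optimal expert and aim to recover its feasible set. They characterize when a new demonstrator helps, and show by compactness that finitely many suffice for their guarantee. We know of no earlier matching bounds on the number of sub-optimal experts.

**Teaching and Ambiguity.** Brown and Niekum (2019) minimize the number of optimal demonstrations needed to teach an IRL agent. In our setting the optimal policy is already known. Brown et al. (2019) use volume to measure the ambiguity left by ranked demonstrations. The expert in our example is a form of the inverse gap weighting rule used for exploration in bandits (Abe and Long, 1999; Foster and Rakhlin, 2020).

**Techniques.** The partition lemma behind Theorems 3 and 6 is due to Ball (see Bourgain and Tzafriri, 1989; Girão et al., 2017). The induction in Lemma 8 is modeled on the capacity method of Gurvits (2008). Milman and Pajor (2000) proved that $\mathrm{Vol}(K\cap-K)\ge2^{-N}\mathrm{Vol}(K)$ for convex bodies $K\subset\mathbb R^N$ with centroid $0$. Using their inequality in place of Lemma 8 would give Theorem 2 with the constant $4$.

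## 6 CONCLUSIONS

We determined how far sub-optimal experts can reduce the ambiguity of IRL, and how many are needed in the worst case. One expert suffices up to a factor $e$ per dimension in volume. Further progress can take order $A\min\{S,H\}$ experts, and for large state spaces accuracy $\epsilon$ takes order $AH/\epsilon$.

Our upper bounds concern well-chosen experts whose policies and dynamics are known exactly. The expert of Theorem 2 comes from a fixed-point theorem, and we give no efficient algorithm to find it. The experts of Theorem 3 make rare mistakes, so their policies are expensive to estimate. Optimizing the numbers of experts and demonstrations jointly remains open.

# Supplementary Materials

Appendix A proves the claims of Section 3, and Appendix B those of Section 4. We use four published results.

- **Kakutani (1941).** A correspondence from a nonempty compact convex subset of $\mathbb R^d$ to itself, with closed graph and nonempty convex values, has a fixed point.
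- **Prékopa (1973).** Marginals of integrable log-concave functions are log-concave. In particular, a surjective linear image of a log-concave density is log-concave.
- **Harris (1960).** If the events $E_k$ are decreasing in a family of independent real random variables, then $\mathbb P(\bigcap_kE_k)\ge\prod_k\mathbb P(E_k)$.
- **Ball's lemma** (Girão et al., 2017, Lemma 3). Let $F$ be a nonnegative square matrix with zero diagonal and row sums at most $\Lambda$. For every $n\ge1$, its indices can be partitioned into $n$ possibly empty classes so that $\sum_{k\in C}F_{jk}\le2\Lambda/n$ for every class $C$ and every $j\in C$.

We also use a **maximum principle**. At a state where $\pi$ plays no deviation, $g^{\pi,\zeta}(s)\le\gamma L(\pi,\zeta)$. Hence, if $L(\pi,\zeta)>0$, the maximum defining it is attained at a state where $\pi$ deviates.

## A Proofs of Section 3

**Proof of Proposition 1.** The function $L(\pi,\cdot)$ is nondecreasing, so every truthful panel admits all of $\mathcal R^\star$.

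For $j=(s,a)$, let $\pi^j$ play $a$ in $s$ and follow $\pi^\star$ elsewhere. The maximum principle gives
$$L(\pi^j,\zeta)=c_j\zeta_j,\qquad c_j:=d_s^{\pi^j}(s)\ge1. \tag{1}$$
The panel $(\pi^j,c_j\zeta_j^\star)_j$ therefore has feasible set $\mathcal R^\star$.

Now write $\kappa=\kappa(\mathcal P)\ge1$. Since $Z_0$ is convex and contains $0$, we have $Z(\mathcal P)/\kappa\subseteq Z^\star\subseteq Z(\mathcal P)$. Thus $1\le v\le\kappa$. Finally, if $r\in\mathcal R(\mathcal P)$, then $\frac12+(r-\frac12)/\kappa$ lies in $\mathcal R^\star$ and is within $(\kappa-1)/2$ of $r$. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 2

We first prove the inequality for log-concave distributions, starting in one dimension.

**Lemma 7.** *If $f:[0,\infty)\to[0,\infty)$ is log-concave and integrable, then*
$$\inf_{t\le0}\int_0^\infty f(x)e^{t(x-1)}dx\le\frac e2\int_0^2f(x)\,dx .$$

*Proof.* Let $I=\int_0^2f$. If $I=0$, send $t\to-\infty$. If $I>0$ and $f(2)=0$, then $f$ vanishes on $[2,\infty)$, and $t=0$ works.

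Otherwise, choose $c\in\mathbb R$ so that $f_0(x)=f(2)e^{c(x-2)}$ satisfies $\int_0^2f_0=I$. The function $\log(f/f_0)$ is concave and vanishes at $2$. It is nonnegative somewhere in $[0,2)$, because the two integrals agree. Hence there is $x_0\in[0,2)$ such that $f\ge f_0$ on $(x_0,2]$, while $f\le f_0$ on $[0,x_0)$ and on $[2,\infty)$. For $t\le0$,
$$\int_0^2(f-f_0)e^{tx}dx=\int_0^2(f-f_0)(e^{tx}-e^{tx_0})\,dx\le0 .$$
It therefore suffices to bound $\int_0^\infty f_0(x)e^{t(x-1)}dx$ for some $t\le0$.

If $c\ge-1$, take $t=-1-c$. The integral equals $ef_0(1)$, and $f_0(1)\le I/2$ by convexity. If $c<-1$, take $t=0$. The integral equals $I/(1-e^{2c})\le I/(1-e^{-2})<eI/2$. ∎

**Lemma 8.** *Let $X$ have a log-concave density on $[0,\infty)^N$, and suppose that $\mathbb EX\le z$. Then*
$$\mathbb P(X\le2z)\ge(2/e)^N .$$

*Proof.* After rescaling the coordinates, we may assume $z=\mathbf 1$. For $\omega\in(-\infty,0]^N$, define
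$$\Phi_k(\omega)=\mathbb E\big[e^{\langle\omega,X-\mathbf 1\rangle}\,\mathbb 1\{X_1,\dots,X_k\le2\}\big].$$
We show by induction on $k$ that $\Phi_k(\omega)\ge(2/e)^k$ for all such $\omega$. The case $k=0$ is Jensen's inequality.

For the inductive step, multiply the density of $X$ by $e^{\langle\omega,x-\mathbf 1\rangle}\mathbb 1\{x_1,\dots,x_{k-1}\le2\}$, and let $f$ be the $k$-th marginal of the product. It is integrable, and it is log-concave by Prékopa's theorem. With $\mathbf e_k$ the $k$-th basis vector and $t\le0$,
$$\int_0^2f=\Phi_k(\omega),\qquad\int_0^\infty f(x)e^{t(x-1)}dx=\Phi_{k-1}(\omega+t\mathbf e_k)\ge(2/e)^{k-1}.$$
Lemma 7 completes the induction. The claim is the case $k=N$, $\omega=0$. ∎

**Proof of Theorem 2.**

**Step 1: The centroid map.** For each policy $\pi$, let $Z_\pi=\{\zeta\in Z_0:L(\pi,\zeta)\le\xi\}$. This polytope contains $[0,\min\{1,\xi/H\}]^N$, so it has a centroid $m_\pi\in Z_\pi$.

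If $\pi_k\to\pi$, the indicators of $Z_{\pi_k}$ converge to that of $Z_\pi$ outside $\{L(\pi,\cdot)=\xi\}$. Since $\xi>0$, this set lies in a finite union of hyperplanes. By dominated convergence, $\pi\mapsto m_\pi$ is continuous.

**Step 2: A fixed point.** Put $\phi_\pi(s,a)=m_\pi(s,a)-\zeta^\star(s,a)$ on deviations, and $\phi_\pi(s,a^\star(s))=0$. Map $\pi$ to the set of policies that, in every state $s$, are supported on the maximizers of $\phi_\pi(s,\cdot)$. By Step 1 this correspondence has a closed graph, so Kakutani's theorem gives a fixed point $\pi$.

Suppose that $\max_a\phi_\pi(s,a)>0$ for some $s$. Then $\pi(\cdot|s)$ is supported on deviations with $m_\pi(s,a)>\zeta^\star(s,a)\ge\xi$. This gives $L(\pi,m_\pi)>\xi$, contradicting $m_\pi\in Z_\pi$.

Hence $m_\pi\le\zeta^\star$, with equality on every deviation played by $\pi$. It follows that $L(\pi,\zeta^\star)=L(\pi,m_\pi)\le\xi$, so the expert is truthful.

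**Step 3: The volume.** Apply Lemma 8 to a uniform point of $Z_\pi$. The set $W=\{\zeta\in Z_\pi:\zeta\le2\zeta^\star\}$ has volume at least $(2/e)^N\mathrm{Vol}\,Z_\pi$. Since $Z_0$ is convex and contains $0$, we have $W/2\subseteq Z^\star$. Therefore $\mathrm{Vol}\,Z^\star\ge e^{-N}\mathrm{Vol}\,Z_\pi$.

**Step 4: Reward space.** Repeat the argument with $m_\pi=\mathbb E\zeta_r$, where $r$ is uniform on $\{r\in\mathcal R_0:L(\pi,\zeta_r)\le\xi\}$. This set has nonempty interior: take the reward equal to $1/2$ on optimal actions and slightly less on deviations.

The map $r\mapsto\zeta_r$ is linear and surjective. Thus $\zeta_r$ has a log-concave density, and Steps 1 and 2 are unchanged. In Step 3, halving now multiplies volume by $2^{-SA}$. The volume ratio is at most $2^{SA}(e/2)^N=2^Se^N$. ∎

### B.2 Proof of Theorem 3

Write $G=d^{\pi^\star}$. For distinct deviations $j=(s,a)$ and $k=(s',a')$, put $F_{jk}=G_s(s')/G_{s'}(s')$, and let $F_{jj}=0$. The row sums are at most $D-1$. Ball's lemma gives classes $C_1,\dots,C_n$ with
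$$\sum_{k\in C_i}F_{jk}\le\frac{2D-2}{n}\qquad(j\in C_i).$$

Let $c=1+(2D-1)/n$. Expert $i$ plays each $(s,a)\in C_i$ with probability
$$\pi_i(a|s)=\frac{\xi}{c\,G_s(s)\,\zeta^\star(s,a)},$$
and otherwise follows $\pi^\star$. This is a policy for small $\xi$, and $d^{\pi_i}\to G$ as $\xi\to0$.

For $j=(s,a)\in C_i$,
$$\lim_{\xi\to0}\frac{g^{\pi_i,\zeta^\star}(s)}{\xi}=\frac{1+\sum_{k\in C_i}F_{jk}}{c}<1 .$$
By the maximum principle, the panel is truthful for small $\xi$.

Every $\zeta\in Z(\mathcal P)$ satisfies $d_s^{\pi_i}(s)\pi_i(a|s)\zeta_j\le\xi$. Hence
$$\frac{\zeta_j}{\zeta_j^\star}\le c\,\frac{G_s(s)}{d_s^{\pi_i}(s)} .$$
The right-hand side tends to $c<1+2D/n$, which proves the claim. ∎

### B.3 Proofs of Theorem 4 and Corollary 5

Use the coordinates $x_j=\zeta_j/\zeta_j^\star$, and let $K$ be the image of $Z(\mathcal P)$. In all four parts $\zeta^\star\le\mathbf 1$, so the floor becomes $[0,1]^N$ and $v^N=\mathrm{Vol}\,K$.

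**Step 1: The reset instance.** Here $\zeta_r(s,a)=r(s,a^\star(s))-r(s,a)$, so $Z_0=[0,1]^N$ and $\zeta^\star=\theta\mathbf 1$. Every policy has $d_s^\pi(s')=\mathbb 1\{s=s'\}+\lambda$, where $\lambda=\gamma H/S$. Consequently,
$$\rho=\frac H{1+\lambda},\qquad\frac\lambda{1+\lambda}=\frac{\gamma D}N. \tag{2}$$

For $j=(s,a)$, put $w_{ij}=\theta\pi_i(a|s)/\xi_i$. Let $u_{is}(x)$ be the sum of $w_{ij}x_j$ over the deviations $j$ in state $s$, and let $U_i=\sum_su_{is}$. Then
$$K=\{x\in[0,1/\theta]^N:\ u_{is}(x)+\lambda U_i(x)\le1\ \ \forall i,s\}. \tag{3}$$
Write $\bar u_{is}$ and $\bar U_i$ for the values at $x=\mathbf 1$. Truthfulness means that $\mathbf 1\in K$. Summing the constraints over $s$ gives $H\bar U_i\le S$, that is,
$$(1+\lambda)\bar U_i\le N/D. \tag{4}$$

**Step 2: Parts (i) and (ii).** Let $t=n/(A-1)$ in (i) and $t=n/D$ in (ii). Let $X$ have independent exponential coordinates of mean $1$. We claim that, for every $\eta>0$, there is a set $E$ with
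$$E\subseteq(1+2\eta)K,\qquad\mathbb P(X\in E)\ge\exp\big(-tN(1+1/\eta)\big). \tag{5}$$
We combine Harris's inequality with the following consequence of Markov's inequality: if $Y\ge0$ has mean $\mu$ and $y>0$, then $\mathbb P(Y\le\mu+y)\ge y/(\mu+y)\ge e^{-\mu/y}$.

In (i), the set $K$ contains every $x\in[0,A]^N$ that satisfies the $nS=tN$ expert constraints. These have the form $l_k(x)\le1$, where $l_k$ is linear with nonnegative coefficients and $l_k(\mathbf 1)\le1$. Define $E$ by $l_k(x)\le1+\eta$ and $0\le x_j\le A$. Its probability is at least $\exp(-nS/\eta-S)$, which gives (5).

In (ii), define $E$ by
$$u_{is}(x)\le\bar u_{is}+\eta,\qquad\lambda U_i(x)\le\lambda\bar U_i+\eta,\qquad0\le x_j\le1+N .$$
Since $1+N\le1/\theta$, we have $E\subseteq(1+2\eta)K$. By (4), the probability of $E$ is at least $\exp(-tN/\eta-1)$. As $tN\ge1$, this gives (5).

For $\alpha>0$, Hölder's inequality yields
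$$\mathbb P(X\in E)=\int_Ee^{-\sum_jx_j}dx\le(\mathrm{Vol}\,E)^{\alpha/(1+\alpha)}(1+\alpha)^{-N/(1+\alpha)} .$$
Using (5) and $\log(1+\alpha)/\alpha\ge1-\alpha/2$, we obtain
$$\log v\ge1-\frac\alpha2-2\eta-t\Big(1+\frac1\alpha\Big)\Big(1+\frac1\eta\Big).$$
Let $\sigma=t^{1/3}$. If $\sigma\ge1/4$, the claim follows from $v\ge1$. Otherwise, choose $\alpha=2\sigma$ and $\eta=\sigma/2$. The right-hand side becomes $1-3\sigma-\frac52\sigma^2-\sigma^3\ge1-4\sigma$.

**Step 3: Part (iii).** Let $\delta=\min\{1/4,\gamma D/(28n)\}$, and now let $X$ be uniform on $[0,1+\delta]^N$. Say that a decreasing event *costs* $q$ if its probability is at least $(1+\delta)^{-q}$. By Harris's inequality, costs add under intersection.

For nonzero $w\ge0$, the variable $\langle w,X\rangle$ has a symmetric log-concave density on $[0,(1+\delta)\langle w,\mathbf 1\rangle]$. This density is nonincreasing on the upper half of the interval, so
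$$\mathbb P\big(\langle w,X\rangle>\langle w,\mathbf 1\rangle\big)\le\frac\delta{1+\delta}. \tag{6}$$
The complementary event thus costs $1$.

Fix an expert and drop its index. Let $u^*=\max_s\bar u_s$, which we may assume to be positive. Truthfulness gives $u^*+\lambda\bar U\le1$. Call a state *heavy* if $(1+\delta)\bar u_s>u^*$, and let $k$ be the number of heavy states.

Impose the event $U(X)\le\bar U$, at cost $1$. It implies the constraints (3) at all states that are not heavy. For the heavy states, put $k_0=6+7\delta(1+\lambda)/\lambda$ and distinguish two cases.

*Case $k\le k_0$.* Impose $u_s(X)\le\bar u_s$ at each heavy state. This costs at most $k_0$.

*Case $k>k_0$.* Fix a heavy state $s$, and put
$$Y=\sum_{s'\ne s}\big(\bar u_{s'}-u_{s'}(X)\big),\qquad W=\sum_{s'\ne s}\bar u_{s'}\ge\tfrac45(k-1)u^* .$$
Suppose that $U(X)\le\bar U$ but the constraint at $s$ fails. Then $u_s(X)>\bar u_s$, and
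$$\lambda Y<(1+\lambda)\big(u_s(X)-\bar u_s\big)\le(1+\lambda)\delta u^*.$$
Thus the increasing event
$$B_s=\{u_s(X)>\bar u_s\}\cap\{Y<(k-1)u^*/7\}$$
occurs. Its two parts are independent. Moreover,
$$\mathbb EY=\tfrac{1-\delta}2W\ge\tfrac38W\ge\tfrac27(k-1)u^*,\qquad\mathrm{Var}\,Y\le\tfrac{25}{192}u^*W .$$
Chebyshev's inequality gives $\mathbb P(Y<\mathbb EY/2)\le\frac{100}{27}u^*/W\le5/(k-1)$. Together with (6),
$$\mathbb P(B_s)\le\frac5{k-1}\cdot\frac\delta{1+\delta}.$$
Since $1-qp\ge(1-p)^q$ for $p,q\in[0,1]$, the complement of $B_s$ costs $5/(k-1)$. Avoiding all the events $B_s$ costs $5k/(k-1)\le6\le k_0$.

In both cases, by (2), the expert costs at most
$$1+k_0=7+\frac{7\delta N}{\gamma D}\le\frac N{2n}.$$
Hence $\mathrm{Vol}\,K\ge(1+\delta)^N\,\mathbb P(X\in K)\ge(1+\delta)^{N/2}$.

**Step 4: Part (iv).** Suppose that $\kappa<1/\theta$. For every $j$ and every $y\in(\kappa,1/\theta]$, the point $y\mathbf e_j$ violates an expert constraint in (3). Letting $y\downarrow\kappa$ gives $\max_iw_{ij}\ge1/((1+\lambda)\kappa)$.

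Some expert has weights this large on $b\ge N/n$ deviations. Its truthfulness at the state of any one of them gives $1+\lambda b\le(1+\lambda)\kappa$. By (2),
$$\kappa\ge1+\frac{\gamma D}N\Big(\frac Nn-1\Big).\qquad∎$$

**Proof of Corollary 5.** By Proposition 1 and Theorem 3, $\min\{N,\lceil2D/\epsilon\rceil\}$ experts meet all three goals.

For the lower bound, take the reset instance with $\theta=1/2$. There $r\mapsto\zeta_r$ is $2$-Lipschitz in the supremum norm, so $\Delta\ge(\kappa-1)/4$. The empty panel has $v=\kappa=2$ and meets none of the goals.

If $v\le1+\epsilon$, then $v^2-1\le2.1\epsilon<1/4$, and part (iii) gives $n\ge\min\{N/28,\gamma D/(59\epsilon)\}$. The same holds if $\kappa\le1+\epsilon$, because $v\le\kappa$. If $\Delta\le\epsilon$, then $\kappa\le1+4\epsilon<2$, and part (iv) gives $n\ge\frac12\min\{N,\gamma D/(4\epsilon)\}$.

The claim follows from $\gamma\ge1/2$ and $D/\epsilon\ge\frac12(A-1)\min\{S,H/\epsilon\}$. ∎

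### B.4 Proof of Theorem 6

Steps 1–3 prove the upper bound, and Steps 4–6 the lower bound.

**Step 1: Building the panel.** Let $\beta=\epsilon/4$. With $\pi^j$ and $c_j$ as in (1), put $\ell_j=c_j\zeta_j^\star$. This is a difference of value functions, so $\ell_j\le H$.

Split the deviations into $A-1$ layers, each with one deviation per state. Split each layer into groups according to $\lfloor\log_{1+\beta}(1+\ell_j)\rfloor$. Within a group, for distinct $j=(s,a)$ and $k=(s',a')$, put $F_{jk}=\mathbb E_s^{\pi^j}[\gamma^{T_{s'}}]$. The row sums are at most $H$. Ball's lemma splits the group into $\lceil2H/\beta\rceil$ classes, each with internal row sums at most $\beta$.

For each nonempty class $C$, let $\pi^C$ play the deviations in $C$ and follow $\pi^\star$ elsewhere. Give it the tolerance $\xi_C=\max_{k\in C}\ell_k/(1-\beta)$. This panel has $O(AH\log(1+H)/\epsilon^2)$ experts.

**Step 2: Comparing with single deviations.** Fix $j=(s,a)\in C$ and start from $s$. Let $T$ be the first time at which the state of another deviation in $C$ is reached. The policies $\pi^C$ and $\pi^j$ agree before $T$, and $\mathbb E\gamma^T\le\sum_{k\in C}F_{jk}\le\beta$. Splitting the discounted sums at $T$ gives
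$$g^{\pi^C,\zeta^\star}(s)\le\ell_j+\beta L(\pi^C,\zeta^\star),\qquad c_j\le d_s^{\pi^C}(s)+\beta c_j .$$
The first inequality and the maximum principle show that the expert is truthful. By the second, every $\zeta\in Z(\mathcal P)$ satisfies $(1-\beta)c_j\zeta_j\le\xi_C$.

The grouping ensures that $\max_{k\in C}\ell_k\le(1+\beta)\ell_j+\beta$. Since $c_j\ge1$,
$$\zeta_j\le B(\zeta_j^\star+\beta),\qquad B:=\frac{1+\beta}{(1-\beta)^2}.$$

**Step 3: The Hausdorff distance.** Given $r\in\mathcal R(\mathcal P)$, let $h(j)=\max\{\zeta_r(j)/B-\zeta_j^\star,0\}\le\beta$ on deviations, and let $h=0$ elsewhere. Put $r'=(r/B+h)/(1+\beta)$.

Then $r'\in[0,1]^{S\times A}$ and $\zeta_{r'}=\min\{\zeta_r/B,\zeta^\star\}/(1+\beta)$, so $r'\in\mathcal R^\star$. Finally,
$$-\beta\le r-r'\le1-\Big(\frac{1-\beta}{1+\beta}\Big)^2\le4\beta=\epsilon .$$

**Step 4: A hard component.** Let $M=\lfloor H/(128\epsilon)\rfloor$ and $y=1+8\epsilon$. Then $M\ge\gamma H$ and $M+\gamma H\le H/(64\epsilon)$. The instance will be a disjoint union of components, each with a parameter $q\in[0,1)$.

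A component has $M$ *core* states, in which the optimal action leads to a uniform core state. Each core deviation $j$ leads to its own additional state $z_j$. In $z_j$, every action stays put with probability $q$ and otherwise leads to a uniform core state. Put $\tau=\gamma/(1-\gamma q)$. We use only parameters with $1+\tau\le H/2$.

For a reward $r$, let $\bar r$ be the average of $r(s,a^\star(s))$ over the core. The Bellman equations give, for each core deviation $j=(s,a)$,
$$\zeta_r(j)=r(s,a^\star(s))-r(j)+\tau\big(\bar r-r(z_j,a^\star(z_j))\big). \tag{7}$$
Let $r^\star$ equal $1$ on optimal core actions, $1/2$ on core deviations and on the optimal action of each $z_j$, and $0$ elsewhere. All gaps are positive, and core deviations have $\zeta_j^\star=(1+\tau)/2$.

Define a *test reward* $r_j$, equal to $1-y/2$ at $j$ and at all actions of $z_j$, and equal to $1$ elsewhere. Its gap vector is $y\zeta_j^\star\mathbf e_j$. By (7), $\zeta_r(j)$ is $2(1+\tau)$-Lipschitz in $r$. The distance from $r_j$ to $\mathcal R^\star$ is therefore at least $(y-1)/4=2\epsilon$. A panel with $\Delta\le\epsilon$ must exclude every test reward.

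**Step 5: A useful expert deviates once in the core.** Suppose that a truthful deterministic expert $(\pi,\xi)$ excludes $r_j$, where $j=(s,a)$. Then $\pi$ plays $j$. Let $b\ge1$ be the number of core states of this component in which it deviates.

Every transition into the core is uniform. Hence $d_s^\pi(s')=\mathbb 1\{s=s'\}+\mu$ on the core, for some $\mu\le\gamma H/M\le1$. Truthfulness and the exclusion of $r_j$ give
$$\zeta_j^\star(1+b\mu)\le\xi<y\,\zeta_j^\star(1+\mu). \tag{8}$$
Thus $(b-y)\mu<8\epsilon$. If $b\ge2$, then $b-y\ge b/4$, and so $b\mu<32\epsilon$.

On the other hand, $b\mu\ge\mathbb E\gamma^T$, where $T$ is the first positive time at which $\pi$, started from $s$, is in a core state where it deviates. The time $T_0$ of its first return to the core satisfies $\mathbb E\gamma^{T_0}=1-(1+\tau)/H\ge1/2$. From $T_0$ until $T$, each successive state is a deviating one with probability at least $1/M$. Therefore
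$$b\mu\ge\frac12\cdot\frac{1/M}{1-\gamma(1-1/M)}=\frac12\cdot\frac H{M+\gamma H}\ge32\epsilon .$$
This forces $b=1$.

Actions in the states $z_k$ do not affect the dynamics, so $1+\mu=c_j$. Inequality (8) now reads
$$\ell(q)\le\xi<y\,\ell(q),\qquad\ell(q):=c_j\zeta_j^\star .$$
By symmetry, $\ell(q)$ is the same for all core deviations of the component.

**Step 6: Combining components.** The function $\ell(q)$ is continuous and lies between $(1+\tau)/2$ and $1+\tau$. It is at most $2$ when $q=0$, and at least $H/4$ when $1+\tau=H/2$.

Include one component with $\ell(q)=2y^k$ for every integer $k\ge0$ such that $2y^k\le H/4$. There are at least $\log(H/8)/(8\epsilon)$ components, and their intervals $[\ell(q),y\ell(q))$ are disjoint. By Step 5, each expert excludes at most one test reward in the whole instance. Hence
$$n\ge(A-1)M\,\frac{\log(H/8)}{8\epsilon}=\Omega\Big(\frac{AH\log H}{\epsilon^2}\Big).\qquad∎$$
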